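\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\Tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\OP}{\mathcal{O}_{\mathbb P}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}

\title{Certified truncation of self-adjoint operators\\ from exact operator-vector products}
\author{Claude}
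\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized methods for operators need a truncation dimension, which is usually selected by a heuristic. We determine when it can be selected with a guarantee. Consider a self-adjoint operator on a Hilbert space, accessible through exact operator-vector products, whose range lies in a known weighted space with weights $w_i\downarrow0$. No bound on any of its norms is given. We prove that $k$ products suffice to find a truncation with prescribed operator-norm error and failure probability if and only if $\sum_i w_i^{2k}<\infty$. If the sum diverges, then $k$ rounds of arbitrarily many products fail, even for positive trace-class operators. For operators on the $d$-dimensional torus with range in $H^s$, $s>0$, the optimal number of products is thus exactly $\lfloor d/(2s)\rfloor+1$. It also follows that a convergence rate with an unknown constant admits a guaranteed stopping rule if and only if the rate is at least algebraic. In that case, the eigenvalues above any positive level outside the spectrum can be counted exactly with prescribed confidence. For self-adjoint Hilbert--Schmidt operators, the Hilbert--Schmidt error can be certified if $s>d/4$ and cannot be certified if $s<d/4$. All results refer to a model in which operations on elements of the Hilbert space are exact.
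\end{abstract}

\section{Introduction}

A few matrix-vector products suffice to bound the norm of a symmetric matrix $A$ from above. If $\omega$ is a standard Gaussian vector, then
\begin{equation}\label{eq:dixon}
 \|A\|\le\big(\|A^k\omega\|/\delta\big)^{1/k}
\end{equation}
with probability at least $1-\delta$. Bounds of this type~\cite{Dixon,HMT,KW} allow a randomized method to assert that it has not overlooked a significant part of $A$.

For an operator $\A$ on an infinite-dimensional Hilbert space $\HH$, the vector $\omega$ is not available. Every random element of $\HH$ gives vanishing weight to the distant members of an orthonormal basis $q_1,q_2,\ldots$. Implementations of the operator versions of Hutch++~\cite{BGKO} and of the randomized SVD~\cite{KPU,LW} therefore sample from $\spn\{q_1,\ldots,q_n\}$. Their accuracy depends on the truncation error $(I-\PP_n)\A$, where $\PP_n$ is the orthogonal projector onto this subspace. The same error decides whether an eigenvalue count based on $\PP_n\A\PP_n$ has missed an eigenvalue. Often one knows that $\A$ is smoothing, but has no value for the constant in the smoothing estimate. The question is then whether a sufficient $n$ can be read off from products with $\A$.

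\paragraph{Contributions.}
We answer this question for self-adjoint operators whose range lies in the space $\V$ of all $y\in\HH$ with $\sum_i w_i^{-2}\langle y,q_i\rangle^2<\infty$, for known weights $w_i\downarrow0$. Our main result, Theorem~\ref{thm:main}, states that an integer $n$ satisfying $\|(I-\PP_n)\A\|\le\eps$ with probability at least $1-\delta$ can be found
\[
 \text{with $k$ products}\quad\Longleftrightarrow\quad
 \text{with $k$ rounds of products}\quad\Longleftrightarrow\quad
 \sum_i w_i^{2k}<\infty .
\]
The number of products does not depend on $\eps$, $\delta$ or $\A$. If the sum diverges for every $k$, no algorithm that halts almost surely solves the problem. The lower bounds hold already for positive trace-class operators.

The upper bound is attained by a weighted power method. Its error guarantee holds for \emph{every} bounded self-adjoint operator; regularity is needed only to ensure that it returns an answer. This leads to a stopping rule without regularity parameters, which terminates whenever the truncation error decays at some algebraic rate, and to certified eigenvalue counts for such operators. No class defined by a slower rate admits such a rule. Theorem~\ref{thm:hs} shows that the Hilbert--Schmidt (HS) norm behaves differently. For self-adjoint HS operators with range in the Sobolev space $H^s$ on the $d$-dimensional torus, the operator-norm error can be certified for every $s>0$, whereas the HS error has a threshold at $s=d/4$. We leave the endpoint $s=d/4$ open.

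These are results on query complexity. Inputs and outputs are elements of $\HH$, possibly with infinite expansions, and all operations on them are exact. Section~\ref{sec:model} explains why finite expansions cannot suffice. We do not treat the trace norm of the truncation error.

\paragraph{Related work.}
Our starting point is the work of Bujanovi\'c, Grubi\v{s}i\'c, Kressner and Oli\'c~\cite{BGKO}, who apply truncated trace estimators to, among other problems, eigenvalue counting. They select $n$ by a pilot procedure and point out that it gives no guarantee beyond the last block inspected~\cite[Section~3.3.3]{BGKO}. Kressner, Persson and Uschmajew~\cite[Section~4.2]{KPU} propose a related heuristic for the HS error, and the bounds in~\cite[Section~2.3]{LW} contain the truncation error as an additive term. Methods with a prescribed covariance kernel~\cite{BT,ZHT} need quantitative information instead, such as the alignment of the covariance with $\A$ or a modulus of continuity. Error control for spectral computations from matrix entries is studied in the Solvability Complexity Index hierarchy~\cite{CH}; our oracle is stronger, as it returns entire vectors. For matrices, the cost of certifying Frobenius errors is analyzed in~\cite{LQ}.

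Closest to our lower bound is the work of Simchowitz, El Alaoui and Recht~\cite{SER}, who plant a spike in a Gaussian matrix and show that the overlap of the queries with it grows at most geometrically. To obtain the exact number of rounds within the trace class, we instead condition a Gaussian operator on having an approximate eigenvector. We also hide that eigenvector in a random subspace, a device familiar from lower bounds in optimization~\cite{WS}.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes the model and collects standard tools. Section~\ref{sec:upper} presents the weighted power method, and Section~\ref{sec:lower} proves that it is optimal. Section~\ref{sec:hs} treats the HS norm, and Section~\ref{sec:examples} gives examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Weighted spaces and the query model}\label{sec:model}

Let $\HH$ be a real Hilbert space with orthonormal basis $q_1,q_2,\ldots$, and write $\PP_n^\perp=I-\PP_n$, with $\PP_0=0$. \emph{Weights} are numbers $1\ge w_1\ge w_2\ge\cdots>0$ tending to zero. They define the operator $Wq_i=w_iq_i$ and the space $\V=\range(W)$. Every Hilbert space that is compactly and densely embedded in $\HH$ has this form for a suitable basis. Let $\mathcal S(\V)$ be the set of bounded self-adjoint operators with range in $\V$. For $\A\in\mathcal S(\V)$, the closed graph theorem shows that $W^{-1}\A$ is bounded, and hence
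\begin{equation}\label{eq:apriori}
 \|\PP_n^\perp\A\|\le w_{n+1}\|W^{-1}\A\|.
\end{equation}
The constant $\|W^{-1}\A\|$ is unknown to the algorithm.

An \emph{algorithm} draws a random seed and proceeds in \emph{rounds}. In each round it submits finitely many vectors $x\in\HH$ and receives the products $\A x$. The queries, the decision to halt and the output are arbitrary measurable functions of the seed and of the responses from completed rounds. Given $\eps>0$ and $0<\delta<1$, an \emph{$(\eps,\delta)$-selector} for a class of operators is an algorithm that, for each $\A$ in the class, halts almost surely and returns an integer $n$ with
\[
 \P\big(\|\PP_n^\perp\A\|\le\eps\big)\ge1-\delta .
\]

A selector for $\mathcal S(\V)$ must use infinite expansions. An algorithm that submits only finite linear combinations of basis vectors behaves identically on $0$ and on $2\eps\,q_iq_i^*$, with probability tending to one as $i\to\infty$.

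\subsection{Standard tools}

Throughout, $\omega_1,\omega_2,\ldots$ are independent standard Gaussian variables. For an HS operator $B$, we write $B\omega=\sum_i\omega_iBq_i$; the series converges almost surely in $\HH$. Part (b) of the next lemma is the usual argument for reusing a sample along nested subspaces; see, e.g.,~\cite[Section~4.1]{LQ}.

\begin{lemma}\label{lem:small}
Let $B$ be an HS operator and $t,\tau>0$.
\begin{enumerate}
\item[(a)] If $B\neq0$, then $\P(\|B\omega\|\le t\|B\|_{\HS})\le2t$.
\item[(b)] With probability at least $1-2t$, every $r$ with $\|\PP_r^\perp B\omega\|\le t\tau$ satisfies $\|\PP_r^\perp B\|_{\HS}\le\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Normalize $\|B\|_{\HS}=1$ and let $\sigma_i$ be the singular values of $B$. Markov's inequality bounds the probability in (a) by
\[
 e^{1/2}\,\E\exp\big(-\|B\omega\|^2/(2t^2)\big)=e^{1/2}\prod_i(1+\sigma_i^2/t^2)^{-1/2}\le e^{1/2}t .
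\]
For (b), let $r_*$ be the largest $r$ with $\|\PP_r^\perp B\|_{\HS}>\tau$; if there is none, there is nothing to prove. By monotonicity, a failure implies $\|\PP_{r_*}^\perp B\omega\|\le t\tau$. Now apply (a) to $\PP_{r_*}^\perp B$.
\end{proof}

We use the Cordes inequality~\cite[Section~IX.2]{Bhatia}: for positive semidefinite matrices $S,T$ and $k\ge1$,
\begin{equation}\label{eq:cordes}
 \|TS\|^k\le\|T^kS^k\|.
\end{equation}

A finite or infinite \emph{GOE matrix} is a symmetric matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $2$ on the diagonal and $1$ elsewhere. The following facts are obtained from orthogonal invariance by induction on the number of queries; see~\cite{SER,Lu}. In both, each query is a function of the earlier answers and of side information that is independent of the matrix. Conditioning refers to the answers and the side information.

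\begin{lemma}\label{lem:adaptive}
\begin{enumerate}
\item[(a)] Let $\Gamma$ be a finite GOE matrix, and let $\Gamma z_1,\ldots,\Gamma z_m$ be revealed successively. Let $\Pi$ be the orthogonal projector onto $\{z_1,\ldots,z_m\}^\perp$. Conditionally, $\Gamma-\Pi\Gamma\Pi$ is known and $\Pi\Gamma\Pi$ is a GOE matrix on $\range(\Pi)$.
\item[(b)] Let $O$ be a Haar distributed orthogonal matrix, and let finitely many products $Oy$ and $O^Tx$ be revealed successively. Let $\mathcal K$ be the span of these vectors $Oy$ and $x$. Conditionally, $O^T$ acts on $\mathcal K^\perp$ as a Haar distributed isometry onto $(O^T\mathcal K)^\perp$.
\end{enumerate}
\end{lemma}

\section{Certifying the truncation error}\label{sec:upper}

\subsection{A weighted power method}

The idea is to start from a smoothed Gaussian vector and to remove the smoothing gradually. Each product lands in $\V$, so one factor of $W$ can be removed after each product. For $p>0$ with $\sum_iw_i^{2p}<\infty$, consider
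\begin{equation}\label{eq:iteration}
 x_0=W^p\omega,\qquad x_t=W^{-1}\A x_{t-1},\quad t=1,\ldots,k .
\end{equation}
We say that the iteration \emph{breaks down} if $\A x_{t-1}\notin\V$ for some $t\le k$. If $p=k$ and $\A$ commutes with $W$, then $x_k$ is the vector $\A^k\omega$ in~\eqref{eq:dixon}. We will show that $x_k$ controls $\A$ without any commutativity. The resulting method is Algorithm~\ref{alg:wpm}.

\begin{algorithm}[ht]
\caption{Weighted power method for selecting the truncation dimension}\label{alg:wpm}
\begin{algorithmic}
\State \textbf{Input:} Self-adjoint operator $\A$; weights and $k\ge1$ with $\sum_iw_i^{2k}<\infty$; $\eps>0$; $0<\delta<1$
\State \textbf{Output:} Dimension $n$, or ``no certificate''
\State Run~\eqref{eq:iteration} with $p=k$. If it breaks down, \textbf{return} ``no certificate''.
\State For $r\ge0$, set $\hat\beta_r=4\|\PP_r^\perp x_k\|/\delta$.
\State Find the smallest $r\ge1$ with $\hat\beta_r^{1/k}\le\eps/2$.
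\State \textbf{Return} the smallest $n\ge r$ with $(w_{n+1}/w_r)^{1/2}\hat\beta_0^{1/k}\le\eps/2$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:zeroone}
Let $\A$ be bounded. Either~\eqref{eq:iteration} breaks down almost surely, or the operators $B_0=W^p$ and $B_t=W^{-1}\A B_{t-1}$, $1\le t\le k$, are well defined and HS, and $x_t=B_t\omega$ almost surely.
\end{lemma}
\begin{proof}
Suppose that $x_{t-1}=B_{t-1}\omega$ with an HS operator $B_{t-1}$, and set $C_N=W^{-1}\PP_N\A B_{t-1}$. If $\|C_N\|_{\HS}$ is bounded in $N$, then $B_t$ is HS and $x_t=B_t\omega$. Otherwise, Lemma~\ref{lem:small}(a) shows that the nondecreasing sequence $\|C_N\omega\|$ tends to infinity almost surely. This means that $\A x_{t-1}\notin\V$.
\end{proof}

The following deterministic inequalities are the core of the upper bound.

\begin{lemma}\label{lem:key}
Let $\A$ be bounded and self-adjoint, and suppose that $B_0,\ldots,B_k$ are well defined and HS. Set $\beta_r=\|\PP_r^\perp B_k\|_{\HS}$.
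\begin{enumerate}
\item[(a)] If $p=k$, then $\|\PP_n^\perp\A\|\le\beta_r^{1/k}+(w_{n+1}/w_r)^{1/2}\beta_0^{1/k}$ for all $1\le r\le n$.
\item[(b)] If $p=k/2$, then $\|\PP_n^\perp\A\|\le w_{n+1}^{1/2}\beta_0^{1/k}$ for all $n\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
On the domain $\{W^{1/2}x:x\in\HH,\ \A x\in\V\}$, define the possibly unbounded operator $M$ by $M(W^{1/2}x)=W^{-1/2}\A x$. It is symmetric, because $\langle W^{1/2}x',MW^{1/2}x\rangle=\langle x',\A x\rangle$. By induction,
\[
 M^tq_l=w_l^{-p-1/2}W^{1/2}B_tq_l,\qquad 0\le t\le k,
\]
and these vectors lie in the domain of $M$ for $t<k$. The numbers $\mu_{il}=\langle q_i,M^kq_l\rangle$ therefore satisfy $\mu_{il}=\mu_{li}$ and
\[
 \beta_r^2=\sum_{i>r}\sum_{l\ge1}\mu_{il}^2\,w_l^{2p+1}/w_i .
\]
For $l\le r<i$ we have $w_l^{2p+1}/w_i\ge w_i^{2p}$. For $i,l>r$, we pair the terms $(i,l)$ and $(l,i)$ and use
\[
 a^{2p+1}/b+b^{2p+1}/a-a^{2p}-b^{2p}=(a^{2p+1}-b^{2p+1})(1/b-1/a)\ge0,\qquad a,b>0 .
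\]
This gives, for every $r\ge0$,
\begin{equation}\label{eq:sym}
 \sum_{i>r}w_i^{2p}\|M^kq_i\|^2\le\beta_r^2 .
\end{equation}

Next, we reduce to finite dimensions. Fix $N>n$ and let $\Pi$ be the orthogonal projector onto $\spn\{M^tq_l:l\le N,\ t<k\}$. The operator $M_N=M\Pi+(M\Pi)^*-\Pi M\Pi$ is self-adjoint, has finite rank, and agrees with $M$ on $\range(\Pi)$. Hence $M_N^kq_l=M^kq_l$ for $l\le N$, and
\begin{equation}\label{eq:section}
 \PP_N\A\PP_N=\PP_NW^{1/2}M_NW^{1/2}\PP_N .
\end{equation}
Set $S_r=W^{p/k}(\PP_N-\PP_r)$ for $r<N$. By~\eqref{eq:cordes} and~\eqref{eq:sym},
\begin{equation}\label{eq:MS}
 \|M_NS_r\|^k=\big\||M_N|S_r\big\|^k\le\big\||M_N|^kS_r^k\big\|=\|M_N^kS_r^k\|\le\beta_r .
\end{equation}

Let $p=k$. By~\eqref{eq:section}, $(\PP_N-\PP_r)\A(\PP_N-\PP_r)=S_r^{1/2}M_NS_r^{1/2}$. This operator is self-adjoint and has the same nonzero eigenvalues as $M_NS_r$, so its norm is at most $\beta_r^{1/k}$. Moreover,
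\[
 \|(\PP_N-\PP_n)\A\PP_r\|=\|S_n^{1/2}M_NS_0W^{-1/2}\PP_r\|\le(w_{n+1}/w_r)^{1/2}\beta_0^{1/k}.
\]
The sum of the two bounds controls $\|(\PP_N-\PP_n)\A\PP_N\|$, and letting $N\to\infty$ proves (a). If $p=k/2$, then $(\PP_N-\PP_n)\A\PP_N=(\PP_N-\PP_n)W^{1/2}M_NS_0$, and (b) follows from~\eqref{eq:MS} in the same way.
\end{proof}

\begin{thm}\label{thm:upper}
Let $\sum_iw_i^{2k}<\infty$ and let $\A$ be any bounded self-adjoint operator. Algorithm~\ref{alg:wpm} uses at most $k$ products. Either it returns ``no certificate'' almost surely, or it returns an integer $n$ almost surely. In the second case, $\A$ is compact and $\|\PP_n^\perp\A\|\le\eps$ with probability at least $1-\delta$. The second case occurs for every $\A\in\mathcal S(\V)$.
\end{thm}
\begin{proof}
The alternative is Lemma~\ref{lem:zeroone}; the integers $r$ and $n$ exist because $\hat\beta_r\to0$ and $w_n\to0$. No breakdown is possible if $\A\in\mathcal S(\V)$. In the second case, apply both parts of Lemma~\ref{lem:small} to $B_k$, with $t=\delta/4$ and $\tau=(\eps/2)^k$. With probability at least $1-\delta$, we have $\beta_0\le\hat\beta_0$ and $\beta_r^{1/k}\le\eps/2$ for the selected $r$. Lemma~\ref{lem:key}(a) gives the error bound. It also shows that $\|\PP_n^\perp\A\|\to0$ as $n\to\infty$, so $\A$ is compact.
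\end{proof}

Under a stronger summability assumption, the single number $\|x_k\|$ certifies all dimensions at once.

\begin{prop}\label{prop:explicit}
Let $\sum_iw_i^k<\infty$ and $\A\in\mathcal S(\V)$, and run~\eqref{eq:iteration} with $p=k/2$. With probability at least $1-\delta$,
\[
 \|\PP_n^\perp\A\|\le\big(2\|x_k\|/\delta\big)^{1/k}w_{n+1}^{1/2}\qquad\text{for all }n\ge0 .
\]
Moreover, $\E\|x_k\|^2\le\|W^{-1}\A\|^{2k}\sum_iw_i^k$.
\end{prop}
\begin{proof}
Combine Lemma~\ref{lem:key}(b) with Lemma~\ref{lem:small}(a), and note that $B_k=(W^{-1}\A)^kW^{k/2}$.
\end{proof}

\subsection{Unknown regularity and eigenvalue counts}

Since an incorrect guess of $\V$ does not invalidate the certificate, one can try several guesses.

\begin{cor}\label{cor:universal}
For $k=1,2,\ldots$, run Algorithm~\ref{alg:wpm} with $w_i=i^{-1/(2k-1)}$ until it returns an integer $n$. For every bounded self-adjoint $\A$, the probability of returning an $n$ with $\|\PP_n^\perp\A\|>\eps$ is at most $\delta$. If $\|\PP_n^\perp\A\|=\bigO(n^{-s})$ for some $s>0$, the procedure halts at the latest for the first $k$ with $(2k-1)s>1$, after at most $k(k+1)/2$ products.
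\end{cor}
\begin{proof}
By Theorem~\ref{thm:upper}, the first successful $k$, if there is one, is almost surely constant. Thus no union bound is needed. If $(2k-1)s>1$, summing over dyadic ranges of $i$ shows that $\sum_ii^{2/(2k-1)}\langle\A x,q_i\rangle^2<\infty$ for all $x\in\HH$.
\end{proof}

For $a>0$, let $\nu(\A,a)$ be the number of eigenvalues of $\A$ that exceed $a$, counted with multiplicity.

\begin{cor}\label{cor:count}
Let $a>0$ and $0<\delta<1$. There is an algorithm with the following property. If $\A$ is bounded and self-adjoint, $\|\PP_n^\perp\A\|=\bigO(n^{-s})$ for some unknown $s>0$, and $a$ is not an eigenvalue of $\A$, then the algorithm halts almost surely and returns $\nu(\A,a)$ with probability at least $1-\delta$.
\end{cor}
\begin{proof}
For $j=1,2,\ldots$, select $n$ by Corollary~\ref{cor:universal} with tolerance $\eps_j=2^{-j-1}a$ and failure probability $2^{-j}\delta$, and form $\A_n=\PP_n\A\PP_n$ with $n$ further products. If the selection is correct, then $\|\A-\A_n\|\le2\eps_j$, and the min-max principle gives
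\[
 \nu(\A_n,a)\le\nu(\A,a)\le\nu(\A_n,a-2\eps_j).
\]
Stop when the outer terms agree. All selections are correct with probability at least $1-\delta$, and almost surely all but finitely many are correct. The outer terms agree for every correct selection for which $4\eps_j$ is smaller than the distance from $a$ to the spectrum of $\A$.
\end{proof}

\section{Optimality}\label{sec:lower}

Let $\mathcal T$ be the set of positive trace-class operators with range in $\V$ and trace at most $2$. This section is devoted to the following result.

\begin{thm}\label{thm:lower}
Consider an algorithm that halts almost surely on every $\A\in\mathcal T$. Assume that either
\begin{enumerate}
\item[(L1)] it uses at most $k$ rounds and $\sum_iw_i^{2k}=\infty$, or
\item[(L2)] $\sum_iw_i^{2k}=\infty$ for every $k$.
\end{enumerate}
Let $0<\gamma<1/2$. If the algorithm returns an integer $n$, then there is $\A\in\mathcal T$ for which $\|\PP_n^\perp\A\|\ge1-\gamma$ with probability at least $1-\gamma$. If it is to decide between $\Tr(\A)\le\gamma$ and $\|\A\|\ge1-\gamma$, then it errs with probability at least $1/2-\gamma$ on some $\A\in\mathcal T$ satisfying one of these inequalities.
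\end{thm}

The proof compares a random operator of small trace with the same operator conditioned on a rare event, which creates an eigenvalue near one far out in the basis. Without loss of generality, all queries have norm at most one.

\subsection{A random operator with a hidden eigenvalue}

For $b\ge1$, let $E(b)=\spn\{q_i:2^{-b}<w_i\le2^{1-b}\}$ and $D(b)=\dim E(b)$. Let $x_1^{(1)},x_2^{(1)},\ldots$ be the queries of the first round, followed by zeros. Their distribution does not depend on the operator. With $\PP_E$ denoting the orthogonal projector onto $E$, the sequence
\[
 \alpha(b)=4^{-b}+\sum_{t\ge1}2^{-t}\,\E\|\PP_{E(b)}x_t^{(1)}\|^2
\]
is summable. Set $k_j=k$ in case (L1) and $k_j=j$ in case (L2). For each $j$, we have $\sum_bD(b)2^{-2k_jb}=\infty$, and therefore $\limsup_bD(b)2^{-2k_jb}/\alpha(b)=\infty$.

Fix $\eta=\gamma/4$ and $a_j=\eta4^{-j}$. We can thus choose $b_1<b_2<\cdots$ successively so that $c_j=a_j2^{-b_j}$, $D_j=D(b_j)$ and $\alpha_j=\alpha(b_j)$ satisfy
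\begin{equation}\label{eq:scales}
 \frac{j\alpha_j}{D_j}\le j^{-6}c_j^{2k_j},\qquad
 \frac{j}{D_j}\le j^{-6}c_j^{2k_j-2},\qquad
 c_i\le a_ic_j^{\,j}\quad(i>j).
\end{equation}
The second inequality follows from the first and $\alpha_j\ge c_j^2$. It implies $D_j\ge j^7$. We write $E_j=E(b_j)$.

Partition the coordinates of $\ell^2$ into consecutive blocks of sizes $1,2,3,\ldots$. Let $C$ and $\Lambda$ act on block $j$ as multiplication by $c_j$ and $a_j$, respectively. Let $U_j:\R^j\to E_j$ be independent Haar distributed isometries, and let $U=\bigoplus_jU_j:\ell^2\to\HH$. With an independent infinite GOE matrix $\Gamma$, define
\begin{equation}\label{eq:prior}
 \A=UFU^*,\qquad F=C(\Gamma+\Lambda^{-1})C .
\end{equation}

For a given $j$, let $N=j(j+1)/2$ and let $\Gamma_N$ be the leading $N\times N$ section of $\Gamma$. Let $v\in\R^N$ be an independent vector that is uniformly distributed on the unit sphere of block $j$, and set
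\[
 \theta=c_j^{-2}-a_j^{-1}\ge0,\qquad \xi=\Gamma_Nv-\theta v .
\]
We denote by $\P$ the joint law of $\Gamma$, $U$, $v$ and the seed, and by $\P_{j,\sigma}$ this law conditioned on $\|\xi\|\le\sigma$. Under both laws, the seed is independent of $\A$.

\begin{lemma}\label{lem:prior}
Under $\P$, with probability at least $1-\eta$, we have $\A\in\mathcal T$ and $\Tr(\A)\le\eta$. Under $\P_{j,\sigma}$ with $0<\sigma\le1/6$, with probability at least $1-\eta$, we have $\A\in\mathcal T$ and $\langle\A u,u\rangle\ge1-\eta$ for a unit vector $u\in E_j$.
\end{lemma}
\begin{proof}
Since $\Tr(\Lambda)=4\eta/9$, the matrix $\hat\Gamma=\Lambda^{1/2}\Gamma\Lambda^{1/2}$ satisfies $\E\|\hat\Gamma\|_{\HS}^2\le2\Tr(\Lambda)^2$ and $\P(\|\hat\Gamma\|_{\HS}>1/2)\le\eta$. We have
\[
 F=C\Lambda^{-1/2}(I+\hat\Gamma)\Lambda^{-1/2}C,\qquad\|C\Lambda^{-1/2}\|_{\HS}^2\le\Tr(\Lambda).
\]
The operator $W^{-1}UC\Lambda^{-1/2}$ is bounded because $\|W^{-1}U_i\|\le2^{b_i}$. Hence $\A$ is almost surely trace class with range in $\V$. If $\|\hat\Gamma\|\le1$, it is positive with trace at most $\eta$.

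Let $\Gamma^\circ$ be obtained from $\Gamma$ by replacing $\Gamma_N$ with $(I-vv^T)\Gamma_N(I-vv^T)$. Given $v$, it is independent of $\xi$, and the law of $\|\xi\|$ does not depend on $v$. Thus $\Gamma^\circ$ has the same law under $\P$ and $\P_{j,\sigma}$. Since $vv^T$ commutes with $\Lambda$, we have $\|\Lambda^{1/2}\Gamma^\circ\Lambda^{1/2}\|_{\HS}\le\|\hat\Gamma\|_{\HS}$. The left-hand side is therefore at most $1/2$ with $\P_{j,\sigma}$-probability at least $1-\eta$. Now
\[
 \Gamma-\theta vv^T=\Gamma^\circ+\xi v^T+v\xi^T-(v^T\xi)vv^T ,
\]
and the last three terms have total norm at most $3\sigma\le1/2$. On this event, the first part of the proof applies to $\Gamma-\theta vv^T$. Consequently, $\A$ is the sum of a positive operator with trace at most $\eta$ and of $\theta c_j^2uu^*$, where $u=Uv$ and $\theta c_j^2=1-c_j^2/a_j\in[1-\eta,1]$.
\end{proof}

\subsection{The geometry of the queries}

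Fix $m\ge1$ and stop the algorithm before it would exceed $m$ products. In case (L2), set $k=m$. In both cases there are at most $k$ rounds, and~\eqref{eq:scales} holds with $k$ in place of $k_j$ for all large $j$.

Run the algorithm on~\eqref{eq:prior} under $\P$. Let $x_t$ be its $t$th query, submitted in round $r(t)$, and set $u_t=U^*x_t$ and $y_t=Fu_t$, so that $\A x_t=Uy_t$. We call $t$ \emph{retained} if $u_t\notin\spn\{u_s:s<t\}$. Let $X:\R^\ell\to\ell^2$ have the retained $u_t$ as its columns, where $\ell\le m$ is random, and set
\[
 Y=FX,\qquad\Sigma=X^*C^2X .
\]
The matrix $\Sigma$ is positive definite, and none of these objects depends on $j$. If $\ell=0$, all estimates below are trivial, with empty determinants equal to one.

We denote by $X_j,Y_j\in\R^{j\times\ell}$ the rows of $X,Y$ in block $j$, and by $u_{t,j},y_{t,j}$ the corresponding parts of $u_t,y_t$. In what follows, limits are taken in probability as $j\to\infty$, the notation $\OP$ means boundedness in probability, and identities may be restricted to events whose probability tends to one.

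The next lemma states that, within block $j$, a query is essentially a combination of responses from earlier rounds.

\begin{lemma}\label{lem:span}
We have $Y_j^TY_j/(jc_j^2)\to\Sigma$. Moreover, $X_j=Y_jT+R$, where $T_{st}=0$ unless $r(s)<r(t)$, and
\[
 \|T\|=\OP(c_j^{-1}),\qquad\|R\|=\OP(j^{-3}c_j^{k-1}),\qquad\|R^{(1)}\|=\OP(j^{-3}c_j^{k}).
\]
Here $R^{(1)}$ consists of the columns of $R$ that belong to the first round.
\end{lemma}
\begin{proof}
Split the $j$th block row of $\Gamma C$ as $\Phi_<+\Phi_=+\Phi_>$, according to whether the column block precedes, equals or follows block $j$. Then
\begin{equation}\label{eq:Yj}
 Y_j=c_j(\Phi_<+\Phi_=+\Phi_>)X+c_j^2a_j^{-1}X_j .
\end{equation}
By~\eqref{eq:scales},
\begin{equation}\label{eq:Phi}
 \E\|\Phi_=\|_{\HS}^2\le2j^2c_j^2,\qquad\E\|\Phi_>\|_{\HS}^2\le jc_j^{2j}.
\end{equation}
The $j$ rows of $\Phi_<$ are independent Gaussian vectors with covariance $C_<^2$, where $C_<$ is the part of $C$ on the first $j-1$ blocks. Hence $\E\|\Phi_<^*\Phi_</j-C_<^2\|_{\HS}^2\le2\Tr(C^2)^2/j$. Since $C_<^2\to C^2$, $\|X\|\le\sqrt m$ and $c_j\le a_j\le4^{-j}$, the first claim follows.

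Let $\mathcal Y_t=\spn\{y_{s,j}:r(s)<r(t)\}$; the retained indices suffice to span this space. Define column $t$ of $R$ as the component of $u_{t,j}$ orthogonal to $\mathcal Y_t$. This gives a matrix $T$ with the stated zero pattern and $\|Y_jT\|\le\sqrt m$. The first claim then implies $\|T\|=\OP(c_j^{-1})$. The first-round queries are independent of $U_j$, so $\E\|R^{(1)}\|^2\le2^mj\alpha_j/D_j$, and~\eqref{eq:scales} gives the bound on $R^{(1)}$.

To bound $R$, identify $E_j$ with $\R^{D_j}$ and regard $U_j$ as the first $j$ columns of a Haar distributed orthogonal matrix. Condition on the seed, on $\Gamma$ and on all $U_i$ with $i\neq j$. In each round, first reveal the products of the transposed Haar matrix with the vectors $\PP_{E_j}x_t$, and then the vectors $U_jy_{t,j}$. Let $f_t$ be the normalized component of $\PP_{E_j}x_t$ orthogonal to
\[
 \spn\{\PP_{E_j}x_s:s<t\}+U_j\mathcal Y_t ,
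\]
or zero if this component vanishes. The nonzero $f_t$ are orthonormal. By Lemma~\ref{lem:adaptive}(b), the quantity $\rho^2=\sum_t\|U_j^*f_t\|^2$ satisfies $\E\rho^2\le mj/(D_j-2m)$ for large $j$. By induction on $t$,
\[
 \PP_{E_j}x_t=U_jy+f\quad\text{for some }y\in\mathcal Y_t,\ f\in\spn\{f_1,\ldots,f_t\}.
\]
If $\rho\le1/2$, applying $I-U_jU_j^*$ gives $1\ge\|(I-U_jU_j^*)f\|\ge\|f\|/2$. Thus $\|u_{t,j}-y\|=\|U_j^*f\|\le2\rho$. Therefore $\|R\|=\OP(\sqrt{j/D_j})$, and~\eqref{eq:scales} completes the proof.
\end{proof}

Let $Z\in\R^{N\times\ell}$ consist of the first $N$ rows of $CX$. Since $Z^TZ\to\Sigma$, we can write $Z=QS$, where $Q$ has orthonormal columns and $S$ is invertible with $S^TS\to\Sigma$. Let $G\in\R^{j\times\ell}$ consist of the rows of $(\Gamma_N-\theta I)Q$ in block $j$. Identifying $v$ with a vector in $\R^j$, we have $Q^T\xi=G^Tv$. The next lemma is where the number of rounds enters.

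\begin{lemma}\label{lem:G}
We have $\det(G^TG/j)\to1$. Moreover, the maximum of $\|Q^Tv\|$ over all unit vectors $v$ in block $j$ with $G^Tv=0$ is $\OP(j^{-3}c_j^2)$.
\end{lemma}
\begin{proof}
Set $\Xi=c_j\Phi_>X$, so that $\|\Xi\|=\OP(j^{-3}c_j^k)$ by~\eqref{eq:Phi}. We have $GS=(\Phi_<+\Phi_=)X-\theta c_jX_j$. Using~\eqref{eq:Yj} and $\theta+a_j^{-1}=c_j^{-2}$, we obtain
\begin{equation}\label{eq:GS}
 c_jGS=Y_j-X_j-\Xi=(Y_j-\Delta)(I-T),\qquad\Delta=(R+\Xi)(I-T)^{-1}.
\end{equation}
As there are at most $k$ rounds, $T^k=0$. Hence $\det(I-T)=1$ and $(I-T)^{-1}=I+T+\cdots+T^{k-1}$. Furthermore, only the first-round rows of $T^{k-1}$ can be nonzero. Lemma~\ref{lem:span} therefore gives
\[
 \|\Delta\|\le\|R^{(1)}\|\,\|T\|^{k-1}+\|R\|\sum_{i=0}^{k-2}\|T\|^i+\|\Xi\|\sum_{i=0}^{k-1}\|T\|^i=\OP(j^{-3}c_j).
\]
It follows that
\[
 \det(G^TG/j)\det(S^TS)=\det\big((Y_j-\Delta)^T(Y_j-\Delta)/(jc_j^2)\big)\to\det\Sigma ,
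\]
which proves the first claim. If $G^Tv=0$, then~\eqref{eq:GS} gives $Y_j^Tv=\Delta^Tv$ and $X_j^Tv=(\Delta-\Xi)^Tv$. The second claim follows from $Q^Tv=c_jS^{-T}X_j^Tv$.
\end{proof}

\subsection{The hidden eigenvalue is not detected}

\begin{prop}\label{prop:compare}
Let $\mathcal E$ be the event that the algorithm halts with an output in a given set. Then
\[
 \liminf_{j\to\infty}\ \liminf_{\sigma\to0}\ \P_{j,\sigma}(\mathcal E)\ge\P(\mathcal E).
\]
\end{prop}
\begin{proof}
It suffices to prove this for the event $\mathcal E_m$ that $\mathcal E$ occurs within $m$ products, for each fixed $m$. Let $z_t$ consist of the first $N$ coordinates of $Cu_t$. Let $\mathcal G_j$ be the $\sigma$-algebra generated by the seed, by $U$, by the entries of $\Gamma$ outside $\Gamma_N$, and by the products $\Gamma_Nz_t$. These data determine the run step by step, so $\mathcal E_m\in\mathcal G_j$ and Lemma~\ref{lem:adaptive}(a) applies to $\Gamma_N$. The $z_t$ span $\range(Q)$, and $v$ is independent of $\mathcal G_j$. By Bayes' formula and Fatou's lemma,
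\begin{equation}\label{eq:fatou}
 \liminf_{\sigma\to0}\P_{j,\sigma}(\mathcal E_m)\ge\E\big[1_{\mathcal E_m}\min\{L_j,1\}\big],\qquad
 L_j=\liminf_{\sigma\to0}\frac{\P(\|\xi\|\le\sigma\mid\mathcal G_j)}{\P(\|\xi\|\le\sigma)} .
\end{equation}
It remains to show that $\min\{L_j,1\}\to1$ in probability.

Let $V_\sigma$ be the volume of a ball of radius $\sigma$ in $\R^N$. Given $v$ only, $\xi$ is Gaussian with mean $-\theta v$ and covariance $I+vv^T$. Thus
\[
 \lim_{\sigma\to0}\P(\|\xi\|\le\sigma)/V_\sigma=h_0:=(2\pi)^{-N/2}2^{-1/2}e^{-\theta^2/4}.
\]

Now condition on $\mathcal G_j$ and $v$. Set $\Pi=I-QQ^T$ and $\kappa=\|\Pi v\|\le1$. The vector $Q^T\xi=G^Tv$ is known. By Lemma~\ref{lem:adaptive}(a), $\Pi\xi$ is Gaussian on $\range(\Pi)$ with mean $\Pi\Gamma_NQQ^Tv-\theta\Pi v$ and covariance $\kappa^2\Pi+(\Pi v)(\Pi v)^T$. This covariance has the eigenvalue $2\kappa^2$ in the direction $\Pi v$, and the eigenvalue $\kappa^2$ otherwise. Where $\kappa>0$, the density $h(v,\zeta)$ of $\Pi\xi$ at $\zeta$ is jointly continuous, and
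\[
 h(v,0)\ge(2\pi)^{-(N-\ell)/2}\,2^{-1/2}\exp\Big(-\frac12\Big(\frac{\theta}{\sqrt2}+\frac{\|\Gamma_NQ\|\,\|Q^Tv\|}{\kappa}\Big)^2\Big).
\]
We have $\theta\le c_j^{-2}$ and $\|\Gamma_NQ\|\le\|\Gamma_N\|_F=\OP(j^2)$. By Lemma~\ref{lem:G}, uniformly on the compact set of unit vectors with $G^Tv=0$, we have $\kappa\to1$ and $\theta\|\Gamma_NQ\|\|Q^Tv\|=\OP(1/j)$. Hence
\[
 h_{\min}:=\min_{G^Tv=0}h(v,0)\ge(2\pi)^{\ell/2}h_0\,(1-o_{\P}(1)).
\]

The first $\ell$ coordinates of a uniformly distributed unit vector in $\R^j$ have a density that is continuous at the origin, with value $(j/2\pi)^{\ell/2}(1+o(1))$ there. Given $\mathcal G_j$, the density $g$ of $G^Tv$ is therefore continuous at the origin, and Lemma~\ref{lem:G} gives
\[
 g(0)=(2\pi)^{-\ell/2}\det(G^TG/j)^{-1/2}(1+o(1))=(2\pi)^{-\ell/2}(1+o_{\P}(1)).
\]
Finally, for fixed $j$ and $\sigma\to0$, continuity of $h$ and $g$ yields
\[
 \P(\|\xi\|\le\sigma\mid\mathcal G_j)=\E_v\int_{\|\zeta\|^2+\|G^Tv\|^2\le\sigma^2}h(v,\zeta)\,d\zeta
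 \ge\big(h_{\min}\,g(0)-o(1)\big)V_\sigma .
\]
Thus $L_j\ge h_{\min}\,g(0)/h_0\ge1-o_{\P}(1)$, and~\eqref{eq:fatou} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:prior}, the algorithm halts with $\P$-probability at least $1-\eta$. If it returns an integer $n$, choose $n_0$ such that it halts with $n\le n_0$ with probability at least $1-2\eta$. By Proposition~\ref{prop:compare}, there are $j$ and $\sigma\le1/6$ such that $E_j$ is orthogonal to $q_1,\ldots,q_{n_0}$ and the same event has $\P_{j,\sigma}$-probability at least $1-3\eta$. By Lemma~\ref{lem:prior}, with $\P_{j,\sigma}$-probability at least $1-4\eta=1-\gamma$, we have $\A\in\mathcal T$ and $\|\PP_n^\perp\A\|\ge\langle\A u,u\rangle\ge1-\eta$. As the seed is independent of $\A$, some realization $\A\in\mathcal T$ has the claimed property.

Suppose that a decision algorithm always errs with probability less than $1/2-\gamma$. By Lemma~\ref{lem:prior}, it answers ``$\Tr(\A)\le\gamma$'' with $\P$-probability at least $1/2+\gamma-\eta$, and with $\P_{j,\sigma}$-probability at most $1/2-\gamma+\eta$ for all $j$ and $\sigma\le1/6$. This contradicts Proposition~\ref{prop:compare}.
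\end{proof}

Combining the upper and lower bounds gives our main result.

\begin{thm}\label{thm:main}
Let $\eps>0$ and $0<\delta<1$. The following hold in the model of Section~\ref{sec:model}.
\begin{enumerate}
\item[(a)] For every integer $k\ge1$, the following are equivalent: $\sum_iw_i^{2k}<\infty$; the class $\mathcal S(\V)$ has an $(\eps,\delta)$-selector using at most $k$ products; it has one using at most $k$ rounds.
\item[(b)] The class $\mathcal S(\V)$ has an $(\eps,\delta)$-selector if and only if $\sum_iw_i^{2k}<\infty$ for some $k$.
\item[(c)] Let $\varphi(n)>0$ be nonincreasing and tend to zero. The class of bounded self-adjoint operators with $\|\PP_n^\perp\A\|=\bigO(\varphi(n))$ has an $(\eps,\delta)$-selector if and only if $\varphi(n)=\bigO(n^{-s})$ for some $s>0$.
\end{enumerate}
All three statements remain true if the classes are restricted to positive trace-class operators.
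\end{thm}
\begin{proof}
The selectors are provided by Theorem~\ref{thm:upper} and Corollary~\ref{cor:universal}. For the converse, note that all classes are invariant under positive scaling, so we may take $\eps=1/2$. Theorem~\ref{thm:lower} with $\gamma<\min\{1/2,1-\delta\}$ then proves (a) and (b). For (c), set $w_i=\varphi(i)/\varphi(1)$. By~\eqref{eq:apriori}, the class contains $\mathcal S(\V)$, so (b) gives $\sum_iw_i^{2k}<\infty$ for some $k$. By monotonicity, $nw_n^{2k}$ is bounded.
\end{proof}

\section{The Hilbert--Schmidt norm}\label{sec:hs}

Error bounds for the randomized SVD are usually stated in the HS norm. We define an \emph{HS-selector} as in Section~\ref{sec:model}, with $\|\PP_n^\perp\A\|_{\HS}$ in place of $\|\PP_n^\perp\A\|$. Here algebraic decay alone is not enough, because many small eigenvalues can hide where one large eigenvalue cannot.

\begin{thm}\label{thm:hs}
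Let $w_i=i^{-\varrho}$ with $\varrho>0$, let $\eps>0$ and $0<\delta<1$, and consider the class of all HS operators in $\mathcal S(\V)$, not necessarily positive.
\begin{enumerate}
\item[(a)] If $\varrho>1/4$, there is an $(\eps,\delta)$-HS-selector that uses two rounds and a number of products depending only on $\varrho$.
\item[(b)] If $\varrho<1/4$, there is no $(\eps,\delta)$-HS-selector.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (a)]
Choose $p$ with $\max\{1/2,\varrho\}<p<2\varrho$. Set $\lambda=\varrho/(p-\varrho)>1$, and choose an integer $K$ with $\varrho\lambda^{K-1}\ge2p$. Let $J=\diag(i^{-p})$, which is HS, and let $n_t=2^{\lambda^t}$ for $t\ge0$. For $0\le c<K$, define $d_i^{(c)}=n_t^\varrho$, where $t$ is the largest index with $t\equiv c\pmod K$ and $n_t\le i$. If there is no such index, set $d_i^{(c)}=1$. With $D_c=\diag(d_i^{(c)})$, the operator $D_c\A$ is bounded because $d_i^{(c)}\le i^\varrho$.

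Define $B$ row by row. Its first row is zero. If $n_t\le i<n_{t+1}$ and $c\equiv t\pmod K$, its $i$th row is $i^pn_t^{-\varrho}$ times the $i$th row of $\A D_c\A J$. The choice of $\lambda$ gives $i^pn_t^{-\varrho}\le i^\varrho$. Since each $W^{-1}\A D_c\A J$ is HS, so is $B$. Computing $B\omega$ takes $K+1$ products in two rounds.

Write $A_{il}=\langle q_i,\A q_l\rangle$. For $i,t,c$ as above, the diagonal entry of $B$ is
\[
 B_{ii}=\sum_lA_{il}^2\,d_l^{(c)}/n_t^\varrho .
\]
The factor $d_l^{(c)}/n_t^\varrho$ is at least $1$ for $l\ge i$ and at most $1$ for $l<n_{t+K}$. For $l\ge n_{t+K}$, we have $l^\varrho\ge i^{2p}$, so the factor is at most $l^\varrho\le l^{2\varrho}i^{-2p}$. It follows that
\[
 \sum_iB_{ii}\le\|\A\|_{\HS}^2+\|W^{-1}\A J\|_{\HS}^2<\infty
\]
and, for $1\le r\le n$,
\begin{equation}\label{eq:hsbound}
 \|\PP_n^\perp\A\|_{\HS}^2\le\|\PP_r^\perp\A\PP_r^\perp\|_{\HS}^2+\|\PP_n^\perp\A\PP_r\|_{\HS}^2
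 \le2\sum_{i>r}B_{ii}+n^{-2\varrho}r^{2p}\|W^{-1}\A J\|_{\HS}^2 .
\end{equation}

Set $\tau=\eps^2/8$, and compute $B\omega$ and $B\omega'$ for independent $\omega,\omega'$. Using $B\omega$ and Lemma~\ref{lem:small}(b), select $1\le r_1<r_2<\cdots$ such that the inequality $\|\PP_{r_h}^\perp B\|_{\HS}\le2^{-h}\tau\delta/6$ fails with probability at most $2^{-h}\delta/3$. Consider the Girard--Hutchinson estimates
\[
 \zeta_h=\sum_{r_h<i\le r_{h+1}}\omega_i'\langle B\omega',q_i\rangle
 \qquad\text{of}\qquad\tau_h=\sum_{r_h<i\le r_{h+1}}B_{ii}.
\]
Given $\omega$, the variable $\zeta_h$ has mean $\tau_h$ and variance at most $2\|\PP_{r_h}^\perp B\|_{\HS}^2$. Almost surely, only finitely many of the selections fail, and hence $\sum_h|\zeta_h|<\infty$ almost surely. By Markov's inequality, $\sum_h|\zeta_h-\tau_h|\le\tau$ with probability at least $1-2\delta/3$.

Take $r=r_h$ for the first $h$ with $\sum_{h'\ge h}|\zeta_{h'}|\le\tau$. On the event just described, the first term on the right of~\eqref{eq:hsbound} is at most $\eps^2/2$. By Lemma~\ref{lem:small}(a), $\|W^{-1}\A J\|_{\HS}\le6\|W^{-1}\A J\omega\|/\delta$ with probability at least $1-\delta/3$. We return the first $n\ge r$ for which this bound makes the second term at most $\eps^2/2$.
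\end{proof}

\begin{proof}[Proof of (b)]
By scaling, assume that $\eps=1/2$ and that all queries have norm at most one. Choose $p$ with $\varrho+1/2<p<3/4$. Let $C$ be diagonal in the basis $(q_i)$, with first entry $1$ and entries $D^{-p}$ for $D<i\le2D$, where $D=1,2,4,\ldots$. Let $\A=C\Gamma C$ for an infinite GOE matrix $\Gamma$. Since $W^{-1}C$ is HS, so is $W^{-1}\A$ almost surely, and $\A$ belongs to the class. We denote this law by $\P$.

Let $E=\spn\{q_i:D<i\le2D\}$ and $\tau=D^{2p-1}$. The law $\P_D$ is obtained by multiplying the diagonal block of $\Gamma$ associated with $E$ by $\sqrt{1+\tau^2}$. Under $\P_D$, the operator still belongs to the class, and $\PP_E\A\PP_E$ is a GOE matrix of order $D$ multiplied by a factor of at least $1/D$. Hence $\P_D(\|\PP_D^\perp\A\|_{\HS}>1/2)\to1$.

Suppose that an HS-selector exists, and let $\eta>0$. Choose $m$ and $n_0$ such that, with $\P$-probability at least $1-\eta$, it returns $n\le n_0$ within $m$ products. Stop it before it exceeds $m$ products. Set $N=2D$, and treat the seed and the entries of $\Gamma$ outside $\Gamma_N$ as side information. A query $x_t$ then reveals $\Gamma_Nz_t$, where $z_t=\PP_NCx_t$.

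Let $X$ contain a maximal linearly independent set of queries, and write $\PP_NCX=QS$ with orthonormal $Q$. Under $\P$, we have $S^TS\to X^*C^2X$ as $D\to\infty$, and this limit is positive definite. Thus $\|\PP_EQ\|\le D^{-p}\sqrt m\,\|S^{-1}\|=\OP(D^{-p})$. Choose $R$ such that $\|\PP_EQ\|\le RD^{-p}$ with $\P$-probability at least $1-\eta$ for all large $D$. We also stop the algorithm before any query after which an orthonormal basis $Q$ of $\spn\{z_t\}$ would violate this bound.

Equip the symmetric $N\times N$ matrices with the inner product $\frac12\Tr(MM')$. Then $\Gamma_N$ is standard Gaussian under $\P$. Under $\P_D$ it has covariance $I+\tau^2\mathsf E$, where $\mathsf EM=\PP_EM\PP_E$. The stopped run reveals $y=\mathsf P\Gamma_N$, where $\mathsf P$ is the orthogonal projector
\[
 \mathsf PM=QQ^TM+(I-QQ^T)MQQ^T ,
\]
whose rank is at most $Nm$. This formula gives $\|\mathsf{EP}\|\le2RD^{-p}$, so that $\mathsf K=\tau^2\mathsf{PEP}$ has norm at most $4R^2D^{2p-2}$. By Lemma~\ref{lem:adaptive}(a), the unrevealed part of $\Gamma_N$ is conditionally standard Gaussian under $\P$. Integrating it out shows that the likelihood ratio $L$ of the stopped run is the ratio of the densities of $N(0,I+\mathsf K)$ and $N(0,I)$ on $\range(\mathsf P)$, evaluated at $y$. Therefore
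\[
 -2\log L=\log\det(I+\mathsf K)-\langle y,(I-(I+\mathsf K)^{-1})y\rangle
 \le\Tr(\mathsf K)-\langle y,\mathsf Ky\rangle+\|\mathsf Ky\|^2 .
\]

Extend an orthonormal basis $e_1,e_2,\ldots$ of $\range(\mathsf P)$ at each query. Then $y=\sum_hg_he_h$, where $e_h$ is determined before $g_h$ is revealed and $g_h$ is conditionally standard Gaussian under $\P$. It follows that $\E\langle y,\mathsf Ky\rangle=\E\Tr(\mathsf K)$ and $\E\|y\|^2\le Nm$. The Kullback--Leibler divergence between the two laws of the stopped run is thus
\[
 -\E\log L\le16mR^4D^{4p-3}\longrightarrow0 .
\]
By Pinsker's inequality, the selector returns $n\le n_0\le D$ with $\P_D$-probability at least $1-3\eta$ for large $D$. It then fails with $\P_D$-probability at least $1-4\eta$, which exceeds $\delta$ for small $\eta$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Sobolev regularity}

Let $\HH=L^2(\mathbb T^d)$, with the real Fourier basis ordered by the size of the frequency. The weights $w_i=i^{-s/d}$ give $\V=H^s(\mathbb T^d)$. By Theorem~\ref{thm:main}, the operator-norm truncation error of self-adjoint operators with range in $H^s$ can be certified with $k$ products exactly when $ks>d/2$. In other words, each product gains $s$ derivatives, and the total gain must exceed the $d/2$ derivatives that separate white noise from $L^2$. In particular, a nonadaptive method requires $s>d/2$, however many samples it draws. By Theorem~\ref{thm:hs}, for $0<s<d/4$ the operator-norm error of self-adjoint HS operators with range in $H^s$ can be certified, while their HS error cannot.

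\subsection{Solution operators and spectral filters}

Let $\A$ be the solution operator of $-\nabla\cdot(a\nabla u)=f$ on $(0,1)^d$ with homogeneous Dirichlet conditions. Suppose that the coefficient matrix $a$ is symmetric, measurable, bounded and uniformly positive definite, with unknown bounds. The range of $\A$ lies in $H_0^1$, which corresponds to the sine basis and $w_i=i^{-1/d}$. Hence $\lfloor d/2\rfloor+1$ exact solves certify a truncation dimension. We do not claim that this number is optimal for this smaller class.

The rational filter of the radial Dirac operator on a bounded interval in~\cite[Section~4.3]{BGKO} has its range in $H^1\times H^1$. With cosine bases in both components, we may take $w_i=1/i$ and $k=1$. One exact application of the filter thus certifies a truncation dimension in the operator norm. Corollary~\ref{cor:count} then gives, with prescribed confidence, the exact number of eigenvalues of the finite-interval Dirac operator at which the filter exceeds $1/2$, provided that it does not equal $1/2$ at any eigenvalue.

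\section{Conclusion}

With exact products, qualitative regularity of a self-adjoint operator can be turned into a quantitative bound on its truncation error. In the operator norm, this is possible precisely for algebraic decay, and the weighted power method uses the least possible number of products and of rounds for every weighted space. In the HS norm, there is a Sobolev threshold at $s=d/4$. The endpoint $s=d/4$ remains open, as does the HS threshold for positive operators, since our lower bound for that norm uses indefinite ones.

\end{document}
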